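# Graph Neural Tangent Kernel at Infinite Depth: Nodes Oversmooth, Graphs Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Graph Neural Tangent Kernel (GNTK) classifies graphs well with many layers, although its node features collapse exponentially fast with depth. We determine what happens to the kernel between two different graphs. For connected graphs with nonnegative features, the normalized GNTK converges to 1 if a color refinement procedure always gives both graphs the same set of colors, and to 1/4 otherwise. On graphs that this procedure separates, the kernel matrix therefore becomes well conditioned. With sum aggregation and jumping knowledge, the limit acquires an explicit factor depending on the two spectral radii. We then show that a fully oversmoothed GNTK still learns. With mean aggregation and $L$ blocks, kernel ridge regression learns the degree-weighted readout of any shallow network from $O(L)$ samples, and $\Omega(L)$ samples are necessary in the worst case.

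## 1 Introduction

The GNTK of Du et al. (2019) is the graph kernel of an infinitely wide graph neural network (GNN) trained by gradient descent. Their learning guarantee covers a single aggregation step and assumes that the kernel matrix is invertible. Their experiments use up to sixteen steps, and on the molecular dataset NCI1 the deeper kernels do better.

Theory has been pessimistic about depth. Repeated aggregation makes the features of all nodes of a connected graph proportional at an exponential rate, an effect known as oversmoothing (Oono and Suzuki, 2020; Cai and Wang, 2020). Huang et al. (2022) showed that the entries of the node-level GNTK approach a common value exponentially fast, and Sabanayagam et al. (2023) studied the resulting loss of class information. Epping et al. (2024) found that a saturating activation with large weights avoids the collapse. These results all concern node classification. For graph classification, what matters is how the common value depends on the *pair* of graphs. What does an infinitely deep GNTK know about two graphs, and can it still learn?

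The closest results concern fully-connected ReLU networks, which are GNNs on one-node graphs. There, the angle between two inputs decays like $3\pi/L$ (Hayou et al., 2019), and the normalized tangent kernel tends to $1/4$ (Xiao et al., 2020; Huang et al., 2020). Matzberger and Prochno (2026) determined the exact lower Lipschitz constant of the feature map. Such pairwise estimates do not survive aggregation, because averages of well-separated vectors can coincide. For graphs, Qin et al. (2023) proved invertibility of a one-layer GNTK under a separation assumption. Zeng et al. (2021) observed that linear propagation smooths different subgraphs to different limits.

**Our Contributions.** First, we compute the infinite-depth limit of the graph-level GNTK for every choice of aggregation weights. The limit is decided by color refinement: a single color that occurs in only one of the graphs, in any round, moves it from $1$ to $1/4$. This gives a combinatorial condition under which the invertibility assumption holds at large depth. Second, we prove that the sample complexity of ridge regression with a deep mean-aggregation GNTK is linear in the depth, with matching upper and lower bounds. Both results rest on a lemma that carries any linear functional of the pooled features to layer $t$ at a cost of $e^{O(\log^2t)}$. This grows too slowly for oversmoothing to interfere.

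Section 2 recalls the GNTK and defines the color refinement. Section 3 gives the limit formulas, Section 4 the sample complexity, and Section 5 some examples. Proofs are in Appendix A.

## 2 Preliminaries

Every graph $G=(V,E)$ is finite and connected, with adjacency matrix $A$. Node features $h_u\in\mathbb R^d$ are nonzero and entrywise nonnegative, as one-hot encodings are. Primes refer to a second graph $G'$. We write $C,c$ for positive absolute constants and $|\cdot|$ for Hilbert norms.

**BLOCK Operation.** A block aggregates with the matrix $S=\mathrm{diag}(c_u)(A+\omega I)$, where $c_u,\omega>0$, and then applies $R$ ReLU layers. Du et al. take $\omega=1$. With this value, *sum aggregation* is $c_u=1$ and *mean aggregation* is $c_u=1/(\deg u+1)$. Other values of $\omega$ give GIN-$\epsilon$ (Xu et al., 2019).

Let $w$ be a standard Gaussian process on a Hilbert space $H$, and let $\sigma$ be the ReLU. An infinitely wide layer is the map $\phi(z)=\sqrt2\,\sigma(\langle w,z\rangle)$ from $H$ to $L^2(w)$. By Cho and Saul (2009),
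$$\langle\phi(z),\phi(z')\rangle=|z||z'|\,\kappa(\cos\angle(z,z')),\qquad \kappa(\cos\theta)=\cos\theta+\frac{\sin\theta-\theta\cos\theta}{\pi}.$$
We have $\kappa'(\cos\theta)=1-\theta/\pi$ and $\kappa''(\cos\theta)=1/(\pi\sin\theta)$.

Put $H_0=\mathbb R^d$ and let $H_{t+1}$ be the $L^2$ space built on $H_t$. Let $S_t=S$ if $R$ divides $t$, and $S_t=I$ otherwise. Starting from $x_u^0=h_u$ and $\Theta^0_{uu'}=\langle h_u,h_{u'}\rangle$, the GNTK recursion is
$$z^t=S_tx^t,\qquad x_u^{t+1}=\phi(z_u^t),$$
$$\Theta^{t+1}_{uu'}=\big[S_t\Theta^tS_t'^\top\big]_{uu'}\Big(1-\frac{\angle(z^t_u,z^t_{u'})}\pi\Big)+\langle x_u^{t+1},x_{u'}^{t+1}\rangle.\tag{1}$$

**READOUT Operation.** The kernel with $L$ blocks is $\Theta_L(G,G')=\sum_{u,u'}\Theta^{RL}_{uu'}$. With jumping knowledge it is $\Theta_L^{\rm JK}=\sum_{\ell=0}^L\Theta_\ell$. A bar denotes normalization, so
$$\bar\Theta_L(G,G')=\frac{\Theta_L(G,G')}{\sqrt{\Theta_L(G,G)\,\Theta_L(G',G')}}.$$

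**Color Refinement.** Start with $q^0_u=h_u$. In round $\ell\ge1$, form $p_u=\sum_vS_{uv}q_v^{\ell-1}$. The *color* of $u$ is the probability vector $p_u/\|p_u\|_1$. Give each color its own basis vector, and set $q_u^\ell=\|p_u\|_1\,e_{\mathrm{color}(u)}$.

We write $G\approx G'$, and call the graphs *equivalent*, if in every round they have the same set of colors. For one-hot features and mean aggregation, a node's new color is simply the distribution of old colors in its closed neighborhood.

## 3 GNTK Formulas at Infinite Depth

### 3.1 Intuition of the Formulas

Once a graph has oversmoothed, it behaves like a single input to a fully-connected network, up to exponentially small errors. Two distinct inputs approach each other at angle $3\pi/t$. By (1), each layer then discounts their kernel by $1-3/t$ and adds $1$, which produces $t/4$. For identical inputs there is no discount, and the kernel is $t$.

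The difficulty is to show that two distinguishable graphs do not collapse *together* while each is collapsing internally. All features at layer $t$ lie in a cone of width $O(1/t)$. Almost half of the neurons are essentially linear on this cone, and they pass a difference of averages to the next layer with very little loss. The accumulated loss is subexponential, so the difference between the graphs eventually dominates the spread within each.

### 3.2 Formulas for the Limit

Let $\lambda,\lambda'$ be the Perron eigenvalues of $S,S'$, and put
$$\gamma=\gamma(G,G')=\begin{cases}1&\text{if }G\approx G',\\ 1/4&\text{otherwise.}\end{cases}$$

**Theorem 3.1.** *Fix $R$, $\omega$ and the rule for $c_u$. There are numbers $a(G)>0$ such that for any two graphs, as $L\to\infty$,*
$$\Theta_L(G,G')=(\lambda\lambda')^L\,a(G)\,a(G')\,\big(\gamma RL+O(\log L)\big).$$
*In particular, $\bar\Theta_L(G,G')=\gamma+O(\log L/L)$. The angle between the pooled embeddings $\sum_ux_u^t$ and $\sum_{u'}x^t_{u'}$ is exponentially small in $t$ if $G\approx G'$, and is $3\pi/t+O(t^{-2}\log t)$ otherwise. The implied constants depend on the graphs and the architecture.*

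Summing over depths gives the limit with jumping knowledge. Mean aggregation has $\lambda=1$. Sum aggregation has $\lambda$ equal to one plus the spectral radius of $A$, and $\sum_{\ell\le L}\ell x^\ell\sim Lx^{L+1}/(x-1)$ for $x>1$. So for graphs with at least one edge,
$$\lim_{L\to\infty}\bar\Theta_L^{\rm JK}(G,G')=\begin{cases}\gamma&\text{with mean aggregation,}\\[1mm] \gamma\,\dfrac{\sqrt{(\lambda^2-1)(\lambda'^2-1)}}{\lambda\lambda'-1}&\text{with sum aggregation.}\end{cases}\tag{2}$$

**Corollary 3.2.** *If $G_1,\dots,G_n$ are pairwise inequivalent, their normalized kernel matrix tends to $\frac34I+\frac14\mathbf 1\mathbf 1^\top$. Hence the kernel matrix is invertible for all large $L$. If two of the graphs are equivalent, the smallest eigenvalue of the normalized matrix tends to zero.*

The invertibility statement also holds in both cases of (2), because $1/(\lambda\lambda'-1)=\sum_{j\ge1}(\lambda\lambda')^{-j}$ is a positive semidefinite kernel.

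For GIN-$\epsilon$, the relation $\approx$ is a classical one.

**Theorem 3.3.** *Let $c_u=1$ and let $\omega$ be rational but not an integer. Suppose the features are one-hot encodings of labels, and the label of a node determines its degree. Then $\bar\Theta_L(G,G')$ tends to $1$ if $G$ and $G'$ have isomorphic labeled universal covers, and to $1/4$ otherwise.*

## 4 Theoretical Analysis of Learning with Deep GNTKs

The limit in Corollary 3.2 memorizes a fixed training set. We now show that the GNTK generalizes once the sample size grows in proportion to the depth.

We use mean aggregation without jumping knowledge, so no shallow layer is read out directly. Let $\mathcal G$ be the set of graphs with at most $\overline V$ nodes and all $|h_u|\le1$. Let $\mathcal H_L$ be the reproducing kernel Hilbert space (RKHS) of $\Theta_L$ on $\mathcal G$. Given $n$ i.i.d. samples $(G_i,y_i)$ from a distribution $\mathcal D$, ridge regression returns
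$$f_\eta=\arg\min_{f\in\mathcal H_L}\ \sum_i(f(G_i)-y_i)^2+\eta\|f\|^2.$$
We write $f_0$ for the minimum-norm interpolant. The loss takes values in $[0,1]$, is 1-Lipschitz in the prediction, and vanishes on correct predictions. Its expectation is $L_{\mathcal D}(f)$. We use the standard Rademacher bound.

**Theorem 4.1** (Bartlett and Mendelson, 2002). *Suppose a kernel has diagonal at most $D^2$, and fix $M>0$. With probability at least $1-\delta$, every $f$ of RKHS norm at most $M$ has population loss at most its average training loss plus $O\big(MD/\sqrt n+\sqrt{\log(2/\delta)/n}\big)$.*

Our label functions are the degree-weighted readouts of an infinitely wide network with $k$ layers:
$$y(G)=|V|\sum_{u\in V}\nu_u\langle\beta,x_u^k\rangle,\qquad \nu_u=\frac{\deg u+1}{\sum_v(\deg v+1)},\qquad \beta\in H_k.\tag{3}$$
On regular graphs this is the plain sum over nodes.

The case $k=1$ contains a weighted version of the class of Du et al. The Taylor coefficients of $\kappa$ are nonnegative, equal to $1/2$ in degree one, and at least $1/(\pi(2l)^3)$ in degree $2l$. So, with $\bar h_u=z_u^0/|z_u^0|$, we may take
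$$\langle\beta,x_u^1\rangle=|z_u^0|\Big(\alpha_1\bar h_u^\top\beta_1+\sum_{l\ge1}\alpha_{2l}(\bar h_u^\top\beta_{2l})^{2l}\Big)$$
with $|\beta|\le\sqrt2|\alpha_1||\beta_1|+\sqrt\pi\sum_l(2l)^{3/2}|\alpha_{2l}||\beta_{2l}|^{2l}$.

The next theorem approximates (3) with a norm that does not depend on the depth.

**Theorem 4.2.** *Let $0<\varepsilon<1$, and put*
$$\Lambda=2R(k+1)\overline V\log(3/\varepsilon),\qquad K=\Lambda^{C(\log\Lambda+\sqrt{\log(1/\varepsilon)})}.$$
*For every $L\ge C\Lambda^5$ and every $y$ of the form (3), there is $f\in\mathcal H_L$ with $\|f\|\le K|\beta|$ and $\sup_{\mathcal G}|f-y|\le\varepsilon|\beta|$.*

By (1), the diagonal of $\Theta_L$ on $\mathcal G$ is at most $\overline V^2(RL+1)$. Take this number as $\eta$. Theorem 4.2 bounds the optimal ridge objective by $|\beta|^2(n\varepsilon^2+\eta K^2)$, which controls both the training loss and $\|f_\eta\|$. Theorem 4.1 then gives the following.

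**Corollary 4.3.** *Let $\mathcal D$ be any distribution on $\mathcal G$ with labels (3). For $L\ge C\Lambda^5$ and $\eta=\overline V^2(RL+1)$, with probability at least $1-\delta$,*
$$L_{\mathcal D}(f_\eta)=O\Big(\varepsilon|\beta|+K|\beta|\,\overline V\sqrt{\frac{RL}n}+\sqrt{\frac{\log(2/\delta)}n}\Big).$$

For fixed $R,k,\overline V,|\beta|,\delta$, loss $O(\varepsilon)$ is thus reached with $L\cdot\varepsilon^{-2-o(1)}$ samples, in any feature dimension. No choice of ridge removes the factor $L$.

**Theorem 4.4.** *For every underlying graph and all $R,L$, there is a distribution of unit node features, with labels $\pm1$ of the form (3) for $k=0$ and $|\beta|\le2$, that has the following property. If $1\le n\le cRL$, then with probability at least $0.9$, every $\eta\ge0$ gives $L_{\mathcal D}(f_\eta)\ge1/4$ for the loss $\min\{1,|f-y|\}$.*

Only the dependence on depth is shown to be sharp. The constant $K$ is quasi-polynomial in $\overline V$, and the upper bound concerns ridge regression rather than exact interpolation.

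## 5 Examples

**Effect of the Nonlinearity.** Label two 6-cycles $aaabbb$ and $ababab$. A linear GNN with sum or mean aggregation gives them the same pooled embedding at every depth. Their first-round colors differ, so $\bar\Theta_L\to1/4$.

**Effect of the Self Weight.** Label two 4-cycles $aabb$ and $abab$. For $\omega=1$, each round reproduces both patterns with the same two new colors, so the limit is $1$. For $\omega=3/2$ it is $1/4$, by Theorem 3.3. Geerts et al. (2021) studied the role of the self weight in expressivity at finite depth.

**Effect of Jumping Knowledge.** If all node features are equal, all graphs are equivalent and $\bar\Theta_L\to1$. With sum aggregation and jumping knowledge, (2) shows that the limit is $1$ exactly when the spectral radii agree.

**Effect of the Degree Weights.** Take the edge $ab$, and the tree with two adjacent $b$-nodes that each carry two $a$-leaves. Every closed neighborhood in both graphs is half $a$ and half $b$. Under mean aggregation, every $f\in\mathcal H_L$ with $L\ge1$ therefore has $f(\text{tree})=3f(\text{edge})$. The numbers of $a$-nodes are $4$ and $1$, so Theorem 4.2 would be false with uniform weights in (3).

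## A Missing Proofs

### A.1 Fully-Connected Estimates

The map $\phi$ preserves norms and changes an angle $\theta$ to $F(\theta)=\arccos\kappa(\cos\theta)$. The function $F$ is increasing, satisfies $0<F(\theta)<\theta$ for $\theta>0$, and has the expansion $F(\theta)=\theta-\theta^2/(3\pi)+O(\theta^3)$. In particular, $\phi$ is 1-Lipschitz.

The first lemma is the known fully-connected calculation (Hayou et al., 2019; Huang et al., 2020; Xiao et al., 2020), with room for error terms.

**Lemma A.1.** *Suppose $\alpha_t>0$ for large $t$, $\alpha_t\to0$, and $\alpha_{t+1}=F(\alpha_t)+O(\alpha_t^3)$. Then $\alpha_t=3\pi/t+O(t^{-2}\log t)$. If also $U_{t+1}=(1-\alpha_t/\pi)U_t+1+O(1/t)$, then $U_t=t/4+O(\log t)$.*

*Proof.* We have $1/\alpha_{t+1}=1/\alpha_t+1/(3\pi)+O(\alpha_t)$. Summing gives first $\alpha_t=O(1/t)$, and then $1/\alpha_t=t/(3\pi)+O(\log t)$. Hence $E_t=U_t-t/4$ satisfies $E_{t+1}=(1-\alpha_t/\pi)E_t+O(\log t/t)$. Since $\alpha_t/\pi\ge2/t$ for large $t$, induction gives $E_t=O(\log t)$. ∎

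For one-node graphs with unit features and inner product $\zeta$, the mean-aggregation recursion is
$$\rho_0=T_0=\zeta,\qquad\rho_{t+1}=\kappa(\rho_t),\qquad T_{t+1}=T_t\,\kappa'(\rho_t)+\rho_{t+1}.$$
Put $\theta_t(\zeta)=\arccos\rho_t(\zeta)$ and $\vartheta_t=\theta_t(0)$. On these functions, a prime denotes the derivative in $\zeta$.

**Lemma A.2.** *Uniformly for $|\zeta|\le1/2$ and $t\ge0$, we have $\theta_t\asymp(t+1)^{-1}$ and $\rho_t'\asymp(t+1)^{-3}$. For $\zeta\in\{0,1/2\}$, we have $T_t=t/4+O(\log(t+2))$ and $T_t'\asymp1$. Each $T_t$ is nonnegative, increasing and convex on $[0,1)$.*

*Proof.* Lemma A.1 gives the expansions of $\theta_t$ and $T_t$. The first is uniform because $\theta_t$ is monotone in $\zeta$. It follows that $\rho_t'=\prod_{i<t}(1-\theta_i/\pi)\asymp(t+1)^{-3}$. Differentiating the recursion gives
$$\frac{T'_{t+1}}{\rho'_{t+1}}-\frac{T_t'}{\rho_t'}=1+\frac{T_t}{(\pi-\theta_t)\sin\theta_t}\asymp(t+1)^2.$$
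So $T_t'/\rho_t'\asymp(t+1)^3$, and $T_t'\asymp1$. The last assertion follows by induction, since $\kappa$ and $\kappa'$ have the same three properties on $[0,1)$. ∎

### A.2 Transporting Linear Functionals

In this subsection the aggregation matrix is an irreducible, reversible stochastic matrix $P$ with positive diagonal and stationary distribution $\nu$. Let $\mu\in(0,1)$ bound its norm on the mean-zero functions in $L^2(\nu)$. Put
$$X=\max_u|h_u|,\qquad m_t=\sum_u\nu_ux_u^t=\sum_u\nu_uz_u^t,\qquad\delta_t=X\nu_{\min}^{-1/2}\mu^{t/R}.$$
Let $\mathcal C_t\subset H_t$ be the convex cone generated by the layer-$t$ features of all graphs, for all such $P$.

**Lemma A.3.**

*(a) Any two nonzero vectors of $\mathcal C_t$ make an angle of at most $\vartheta_t$.*

*(b) We have $|x_u^t|,|z_u^t|\le X$ and $|m_t|\ge c|m_0|$.*

*(c) The distances $|x_u^t-m_t|$, $|z_u^t-m_t|$ and $|m_{t+1}-\phi(m_t)|$ are at most $\delta_t$.*

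*Consequently $r=\lim|m_t|$ exists, $r\ge c|m_0|>0$, and $\big||m_t|-r\big|\le\sum_{i\ge t}\delta_i$.*

*Proof.* If vectors $x_i$ have pairwise cosines at least $\rho\ge0$, then for nonnegative coefficients,
$$\Big\langle\sum a_ix_i,\sum b_jx_j\Big\rangle\ge\rho\Big(\sum a_i|x_i|\Big)\Big(\sum b_j|x_j|\Big).\tag{4}$$
So the cosine bound extends to the generated cone. Since $\vartheta_0=\pi/2$ and $F$ is increasing, (a) follows by induction.

The upper bounds in (b) are immediate. Put $M_t=\sum_u\nu_u|x_u^t|$, so that $M_1\ge|m_0|$. By (4), both $M_{t+1}$ and $|m_t|$ are at least $\sqrt{\cos\vartheta_t}\,M_t$. The product $\prod_{t\ge1}\cos\vartheta_t$ is positive, which proves (b).

Part (c) is the usual oversmoothing estimate. The variance
$$\sum_u\nu_u|x_u-m|^2=\tfrac12\sum_{u,v}\nu_u\nu_v|x_u-x_v|^2$$
is initially at most $X^2$. Applying $\phi$ does not increase it, and applying $P$ multiplies it by at most $\mu^2$. This gives the first two bounds. The third follows by averaging $|\phi(z_u^t)-\phi(m_t)|\le\delta_t$. ∎

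The next lemma is the main tool. Restricting to neurons that are active on the relevant inputs is a familiar device, used for pairs of inputs by Matzberger and Prochno (2026), for example. Here we need a single functional that works on a whole cone.

**Lemma A.4.** *Let $0\le k\le s$, $\beta\in H_k$ and $0<\varepsilon<1$. There is $\tilde\beta\in H_s$ with*
$$|\tilde\beta|\le(s+2)^{C(\log(s+2)+\sqrt{\log(1/\varepsilon)})}\,|\beta|$$
*such that $|\langle\tilde\beta,m_s\rangle-\langle\beta,m_k\rangle|\le\varepsilon|\beta|X$ for every graph and every $P$.*

*Proof.* We first treat one layer. Fix a unit vector $e$, an angle $\theta\le\pi/2$ and a parameter $\tau\ge1$. We claim that for each $\beta$ there is $\beta^+\in L^2(w)$ such that
$$|\beta^+|\le e^{2\tau\theta}|\beta|,\qquad|\langle\beta^+,\phi(z)\rangle-\langle\beta,z\rangle|\le\theta e^{-\tau^2/4}|\beta^+||z|\quad\text{whenever }\angle(z,e)\le\theta.\tag{5}$$

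If $\tau\theta\ge1/4$, take $\beta^+=\sqrt2\langle w,\beta\rangle$. Its norm is $\sqrt2|\beta|$, and the error is zero because the odd part of $\sigma(x)$ is $x/2$.

Otherwise, put $\chi=\tau\tan\theta\le2\tau\theta\le1/2$ and $w_0=\langle w,e\rangle$, and let $\mathcal E$ be the event $w_0>\chi$. Define an operator $Q$ by
$$\langle Qv,v'\rangle=2\,\mathbb E\big[\langle w,v\rangle\langle w,v'\rangle1_{\mathcal E}\big].$$
It acts as the scalar $\mathbb E[w_0^2\,1_{|w_0|>\chi}]$ on $e$, and as $\Pr(|w_0|>\chi)$ on $e^\perp$. Both scalars are at least $1-\chi$. Set $\beta^+=\sqrt2\langle w,Q^{-1}\beta\rangle1_{\mathcal E}$. Then
$$|\beta^+|^2=\langle\beta,Q^{-1}\beta\rangle\le e^{2\chi}|\beta|^2.$$
Since $\sigma(x)=x+\sigma(-x)$,
$$\langle\beta^+,\phi(z)\rangle=\langle\beta,z\rangle+\big\langle\beta^+,\ \sqrt2\,1_{\mathcal E}\,\sigma(-\langle w,z\rangle)\big\rangle.$$
Write $z=|z|(e\cos\alpha+e_\perp\sin\alpha)$ with $\alpha\le\theta$, and put $Z=-\langle w,e_\perp\rangle$. On $\mathcal E$ we have $-\langle w,z\rangle\le|z|(Z-\tau)\sin\alpha$. Also $\mathbb E\,\sigma(Z-\tau)^2\le\frac12e^{-\tau^2/2}$. Cauchy–Schwarz now gives (5).

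Apply (5) successively for $t=k,\dots,s-1$, with $\theta=\vartheta_t$ and any fixed unit vector $e\in\mathcal C_t$. At each step, average over $z=z_u^t$ with weights $\nu_u$. By Lemma A.2, $\sum_{t<s}\vartheta_t\le\Gamma:=C\log(s+2)$, where we take $\Gamma\ge1$. All the resulting functionals have norm at most $e^{2\tau\Gamma}|\beta|$, and the total error is at most $\Gamma e^{2\tau\Gamma-\tau^2/4}|\beta|X$. Choose $\tau=16\Gamma+3\sqrt{\log(1/\varepsilon)}$. Then $\tau^2/8$ is at least both $2\tau\Gamma$ and $\log(\Gamma/\varepsilon)$, which proves the lemma. ∎

### A.3 Proof of Theorem 3.1

**Step 1: colors are directions.** We claim that for each $\ell$ there is an injective linear map $J_\ell$ with $x_u^{R\ell}=J_\ell q_u^\ell$ for all nodes of both graphs. Take $J_0=I$. Given $J_{\ell-1}$, homogeneity gives
$$x_u^{R\ell}=\|p_u\|_1\,\phi^{\circ R}\big(J_{\ell-1}\,\mathrm{color}(u)\big).$$
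Distinct colors are nonparallel vectors, and they remain so under $J_{\ell-1}$ and $\phi$. Finitely many functions $\sigma(\langle w,z_i\rangle)$ with pairwise nonparallel $z_i$ are linearly independent, since each is the only one with a kink at a generic point of $z_i^\perp$. This proves the claim. Thus nodes of equal color have parallel features, and distinct colors give linearly independent directions.

**Step 2: normalization.** Let $\psi>0$ satisfy $S\psi=\lambda\psi$, and set $P_{uv}=S_{uv}\psi_v/(\lambda\psi_u)$. This matrix is stochastic, and it is reversible for $\nu_u\propto\psi_u^2/c_u$. By homogeneity, the vectors $x_u^t/(\lambda^{\lceil t/R\rceil}\psi_u)$ are the features produced by $P$ from the inputs $h_u/\psi_u$. Scale $\psi$ so that these features have $r=1$ in Lemma A.3, and define $a(G)=\sum_u\psi_u$.

Do the same for $G'$. From now on, $x,z,\Theta^t$ denote the normalized quantities, so that
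$$\Theta_L(G,G')=(\lambda\lambda')^L\sum_{u,u'}\psi_u\psi'_{u'}\Theta^{RL}_{uu'}.\tag{6}$$

**Step 3: a scalar recursion.** Call a term *negligible* if it is exponentially small in $t$. Put $\alpha_t=\angle(m_t,m_t')\le\vartheta_t$. By Lemma A.3, up to negligible terms,
$$\angle(z_u^t,z_{u'}^t)=\alpha_t,\qquad\langle x_u^t,x_{u'}^t\rangle=\cos\alpha_t,\qquad\alpha_{t+1}=F(\alpha_t).\tag{7}$$
The angle between the pooled embeddings is also $\alpha_t$ up to a negligible term. The entries of $\Theta^t$ are $O(t)$, so (1) becomes
$$\Theta^{t+1}=(1-\alpha_t/\pi)\,P_t\Theta^tP_t'^\top+\cos\alpha_{t+1}\,\mathbf 1\mathbf 1^\top+\text{negligible}.$$
Hence $U_t=\nu^\top\Theta^t\nu'$ satisfies
$$U_{t+1}=(1-\alpha_t/\pi)U_t+\cos\alpha_{t+1}+\text{negligible}.\tag{8}$$
The difference $\Theta^t-U_t\mathbf 1\mathbf 1^\top$ has mean zero in $L^2(\nu\otimes\nu')$. Each block contracts it by $\max\{\mu,\mu'\}$ and adds a negligible term, so it is negligible. By (6), it remains to estimate $\alpha_t$ and $U_t$.

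**Step 4: equivalent graphs.** If $G\approx G'$, the graphs share a color in every round. By Step 1 and Lemma A.3(c), $\alpha_t$ is negligible along the multiples of $R$. By (7) and $F(\alpha)\le\alpha$, it is negligible for all $t$. Then (8) gives $U_t=t+O(1)$.

**Step 5: inequivalent graphs.** Suppose some color of round $\ell$ occurs in only one graph, and put $k=R\ell$. By Step 1, $\beta=m_k-m_k'$ is nonzero. Apply Lemma A.4 with a fixed $\varepsilon$ such that $\varepsilon(X+X')\le|\beta|/2$. For every $s\ge k$ we obtain $\langle\tilde\beta,m_s-m_s'\rangle\ge|\beta|^2/2$, and therefore
$$|m_s-m_s'|\ge e^{-O(\log^2s)}.$$
Both $|m_s|$ and $|m_s'|$ equal $1$ up to negligible terms, so $\alpha_s\ge e^{-O(\log^2s)}$ for large $s$. Every negligible term is therefore $O(\alpha_s^3)$. Lemma A.1 now applies to (7) and (8). It gives $\alpha_t=3\pi/t+O(t^{-2}\log t)$ and $U_t=t/4+O(\log t)$. ∎

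### A.4 Proof of Theorem 3.3

We show by induction that, on the two graphs together, our colors coincide with the Weisfeiler–Lehman (WL) colors, and that $\|q_u^\ell\|_1$ depends only on the color of $u$. The argument is a projective version of the injectivity argument of Xu et al. (2019).

Let $u$ have WL color $i$, and let the vector $n$ count the colors of its neighbors. By the induction hypothesis, $p_u$ is the image of $\omega e_i+n$ under a fixed positive diagonal matrix. Suppose another node, with data $(j,n')$, receives the same new color. Then $\omega e_j+n'=b(\omega e_i+n)$ for some $b>0$.

If $i\ne j$, comparing coordinates $i$ and $j$ gives
$$(\omega+n_i)(\omega+n_j')=n_i'n_j.$$
This is a monic integer equation, which a rational non-integer $\omega$ cannot satisfy. So $i=j$. The two nodes then have equal degrees, and summing coordinates gives $b=1$ and $n=n'$. Conversely, equal data give equal vectors $p_u$. This completes the induction.

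Two connected graphs have the same sets of WL colors in all rounds exactly when their labeled universal covers are isomorphic (Angluin, 1980; see also Krebs and Verbitsky, 2015). Now apply Theorem 3.1. ∎

### A.5 Proof of Theorem 4.2

Here $P=S$, the distribution $\nu$ is the one in (3), and $y=|V|\langle\beta,m_k\rangle$. We transport $\beta$ to a layer where the graph has oversmoothed. We then build a function whose norm is unaffected by the remaining layers.

**Step 1: transport.** Put $s=R\lceil C_1\Lambda^5\rceil$ for a large absolute constant $C_1$, and let $N=RL-s\ge0$. Lemma A.4, with accuracy $\varepsilon/(2\overline V)$, gives $\tilde\beta\in H_s$ such that on $\mathcal G$,
$$\big|y-|V|\langle\tilde\beta,m_s\rangle\big|\le\varepsilon|\beta|/2,\qquad|\tilde\beta|\le K_1|\beta|,\tag{9}$$
where $\log K_1\le C\log s\,\big(\log s+\sqrt{\log(2\overline V/\varepsilon)}\big)$. If $\tilde\beta=0$, take $f=0$. Otherwise put $b=\tilde\beta/|\tilde\beta|$.

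**Step 2: a function of small norm.** Let $\widehat\Theta$ be the graph kernel obtained by restarting (1) at layer $s$ from $\langle x_u^s,x_{u'}^s\rangle$. By the Schur product theorem, $\Theta_L-\widehat\Theta$ is positive semidefinite. We use three standard facts (Aronszajn, 1950): enlarging a kernel does not increase RKHS norms, restricting the domain does not increase them, and RKHS balls are closed under pointwise limits.

The recursion for $\widehat\Theta$ also accepts one-node graphs with a unit feature in $H_s\oplus\ell^2$. With $e_1,e_2,\dots$ the standard basis of $\ell^2$, define
$$\xi_j(\zeta)=\sqrt{1-\zeta^2}\,e_j+\zeta b,\qquad g_\zeta(G)=\widehat\Theta(G,\xi_j(\zeta)).$$
For $G\in\mathcal G$, the value $g_\zeta(G)$ does not depend on $j$. So $g_\zeta-g_0$ is the restriction to $\mathcal G$ of
$$\frac1J\sum_{j\le J}\Big[\widehat\Theta(\cdot,\xi_j(\zeta))-\widehat\Theta(\cdot,\xi_j(0))\Big].$$
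In the squared norm of this average, the diagonal terms vanish as $J\to\infty$, and each pair of distinct indices contributes $J^{-2}(T_N(\zeta^2)-T_N(0))$. Thus
$$\|g_\zeta-g_0\|^2\le T_N(\zeta^2)-T_N(0).$$
Let a dot denote the derivative at $\zeta=0$, whose existence is checked in Step 4. Dividing by $\zeta^2$ and letting $\zeta\to0$ gives $\|\dot g\|^2\le T_N'(0)$. By Lemma A.2,
$$f=\frac{|\tilde\beta|}{T_N'(0)}\,\dot g\qquad\text{satisfies}\qquad\|f\|_{\mathcal H_L}\le C|\tilde\beta|.$$
It remains to compare $f(G)$ with $|V|\langle\tilde\beta,m_s\rangle$.

**Step 3: uniform oversmoothing.** We have $\nu_{\min}\ge\overline V^{-2}$. The variance of a function on $V$ is at most its squared range. By Cauchy–Schwarz along a path, this is at most $\overline V$ times the sum of its squared differences over edges, and hence at most $\overline V^3$ times its Dirichlet form. So the spectral gap of $P$ is at least $\overline V^{-3}$. Since $P_{uu}\ge1/\overline V$, all eigenvalues are at least $2/\overline V-1$. We may therefore take $\mu=\exp(-\overline V^{-3})$.

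Fix $G$. Both quantities being compared are positively homogeneous in its features, and $r\le1$. It thus suffices to bound their difference after rescaling the features to $r=1$. Nonnegativity and Lemma A.3(b) then give $X\le|m_0|/\nu_{\min}\le C\overline V^2$. Put $n_u^i=|z_u^{s+i}|$. By Lemma A.3,
$$|n_u^i-1|\le\Delta_i,\qquad|x_u^s-m_s|\le\Delta_0,\qquad\text{where }\Delta_i=CR\overline V^6e^{-(s+i)/(R\overline V^3)}.$$
Define
$$\Delta=\sum_{i\ge0}(i+1)^3\Delta_i\le C\Lambda^{18}e^{-C_1\Lambda^2}.\tag{10}$$
For large $C_1$, this is smaller than any given absolute constant.

**Step 4: comparison with the one-node recursion.** Let $\Sigma_u^i$ and $\Theta_u^i$ be the feature inner product and the restarted tangent kernel between node $u$ and $\xi_j(\zeta)$ at layer $s+i$. Both start at $\zeta\langle b,x_u^s\rangle$. With $\varrho_u^i=(P_i\Sigma^i)_u/n_u^i$, they satisfy
$$\Sigma_u^{i+1}=n_u^i\,\kappa(\varrho_u^i),\qquad\Theta_u^{i+1}=\kappa'(\varrho_u^i)\,(P_i\Theta^i)_u+\Sigma_u^{i+1}.\tag{11}$$

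We claim that at $\zeta=0$, all $\Sigma_u^i$ and $\varrho_u^i$ lie in $[\rho_i(-C\Delta),\rho_i(C\Delta)]$. To see this, track an enclosing interval $[\rho_i(-\zeta_*),\rho_i(\zeta_*)]$, starting with $\zeta_*=0$. Averaging preserves the interval, and $\kappa$ maps it to the corresponding interval for $i+1$. The division and the multiplication by $n_u^i$ each move a value by at most $\Delta_i$. Since $\rho_i'\ge c(i+1)^{-3}$ on $[-1/2,1/2]$, these moves are absorbed by increasing $\zeta_*$ by $C(i+1)^3\Delta_i$. The total increase is at most $C\Delta\le1/2$, which proves the claim.

By Lemma A.2, $|\theta_i'|=\rho_i'/\sin\theta_i=O((i+1)^{-2})$. Hence $\arccos\varrho_u^i=\vartheta_i+O(\Delta/(i+1)^2)$. In particular $|\varrho_u^i|<1$, so (11) is differentiable at $\zeta=0$. Moreover, with absolute implied constants,
$$\kappa'(\varrho_u^i)=\kappa'(\rho_i(0))\,e^{O(\Delta/(i+1)^2)},\quad\frac{\kappa''(\varrho_u^i)}{n_u^i}=\kappa''(\rho_i(0))\,e^{O(\Delta)},\quad\Sigma_u^{i+1}=\rho_{i+1}(0)\,e^{O(\Delta)}.\tag{12}$$
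Unrolling (11) writes $\Theta_u^i$ as a sum of nonnegative terms. Each has one factor $\Sigma$ and at most one factor $\kappa'$ per layer. Since $\sum_i(i+1)^{-2}<\infty$, we get $\Theta_u^i=T_i(0)\,e^{O(\Delta)}$.

Differentiating (11) gives
$$\dot\Sigma_u^{i+1}=\kappa'(\varrho_u^i)(P_i\dot\Sigma^i)_u,$$
$$\dot\Theta_u^{i+1}=\kappa'(\varrho_u^i)(P_i\dot\Theta^i)_u+(P_i\Theta^i)_u\,\frac{\kappa''(\varrho_u^i)}{n_u^i}\,(P_i\dot\Sigma^i)_u+\dot\Sigma_u^{i+1}.$$
This system is linear with nonnegative coefficients, so $\dot\Theta_u^N=\sum_vW_{uv}\langle b,x_v^s\rangle$ with $W_{uv}\ge0$. Each term of $W_{uv}$ has at most one factor $\kappa'$ per layer, and at most one factor $(P_i\Theta^i)\kappa''/n$ in total. Replacing these factors by their one-node values, and the initial data by $1$, gives the recursion for $T_i'(0)$. By (12), therefore, $\sum_vW_{uv}=T_N'(0)\,e^{O(\Delta)}$.

Finally, $\langle b,x_v^s\rangle=\langle b,m_s\rangle+O(\Delta)$ and $|m_s|\le2$. Summing over $u$ gives
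$$\big|f(G)-|V|\langle\tilde\beta,m_s\rangle\big|\le C\,\overline VK_1\Delta\,|\beta|.$$
We have $\log(\overline VK_1/\varepsilon)=O(\Lambda\log^2C_1)$. By (10), a large enough absolute $C_1$ makes the right side at most $\varepsilon|\beta|/2$. With $C_1$ fixed, $CK_1\le K$. Together with (9), this proves the theorem. ∎

### A.6 Proof of Theorem 4.4

Put $N=RL$ and $M=10N^2$, and let $e_+,e_-,e_1,\dots,e_M$ be standard basis vectors. Draw a sign $y$ and an index $i\le M$ independently and uniformly. Give every node the feature $h=(e_y+e_i)/\sqrt2$. The label $y$ has the form (3) with $k=0$ and $\beta=\sqrt2(e_+-e_-)/|V|$. The kernel between two such graphs is $|V|^2T_N(\langle h,h'\rangle)$.

With probability at least $1-n^2/(2M)\ge0.9$, the training indices are distinct. The kernel matrix $\Theta$, divided by $|V|^2$, then has diagonal $N+1$. Its other entries are $T_N(1/2)$ for equal labels and $T_N(0)$ for unequal labels. Since $T_N(1/2)\ge T_N(0)\ge0$,
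$$\Theta\succeq|V|^2\big(N+1-T_N(1/2)\big)I\succeq\tfrac12|V|^2N\,I.$$
The last inequality uses Lemma A.2 and $N\ge1/c$.

On a test graph with an unseen index, the prediction is a number $f_+$ or $f_-$ that depends only on its sign. By convexity and Lemma A.2, for every $\eta\ge0$,
$$f_+-f_-=|V|^2\big(T_N(1/2)-T_N(0)\big)\,\mathbf y^\top(\Theta+\eta I)^{-1}\mathbf y\le T_N'(1/2)\,\frac nN\le1,$$
provided $c$ is small enough. Hence $|f_+-1|+|f_-+1|\ge1$, and the population loss is at least $\frac12(1-n/M)\ge\frac14$. ∎
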